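\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\bilin#1#2{\left\langle#1,\,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE
{\sf A Short Proof of the Convergence of \\ \medskip
Alternating Projections in ${\rm CAT}(\kappa)$ Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We give a short proof of the theorem of Choi, Ji and Lim on the
$\Delta$-convergence, strong convergence and linear convergence of
alternating projections in a ${\rm CAT}(\kappa)$ space with $\kappa>0$.
It starts from the definition of the space and uses one lemma.
The linear rate it gives is independent of the curvature and the diameter.
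\end{abstract}

\section{Introduction}

The \textit{alternating projection method} looks for a common point of two
closed convex sets $A$ and $B$ by moving to the nearest point of each set in
turn. From a starting point $x_0$, it generates the sequence
\begin{equation}\label{eqn:method}
x_{2m-1}=P_A(x_{2m-2}),\quad x_{2m}=P_B(x_{2m-1}),\qquad m\ge1 .
\end{equation}
In a Hilbert space, this sequence converges in norm if $A$ and $B$ are
subspaces, by von Neumann \cite{Neumann50}, and weakly whenever $A$ meets $B$,
by Br\`egman \cite{Bregman65}. An example of Hundal \cite{Hundal04} shows that
norm convergence can fail. Regularity conditions which restore it are studied
by Bauschke and Borwein in \cite{BB96}. In \cite{BSS12}, Ba\v{c}\'ak, Searston
and Sims carried these results for convex sets over to ${\rm CAT}(0)$ spaces.

For $\kappa>0$, a projection in a ${\rm CAT}(\kappa)$ space may increase
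distances. In \cite{ARLAN15}, Ariza-Ruiz, L\'opez-Acedo and Nicolae treated
cyclic projections in such spaces by means of the uniform convexity of the
squared distance, due to Ohta \cite{Ohta07}. In \cite[Theorem 3.7]{CJL16},
Choi, Ji and Lim proved that, in a complete ${\rm CAT}(\kappa)$ space of
diameter less than $\pi/(2\sqrt\kappa)$, the sequence \eqref{eqn:method}
$\Delta$-converges to a point of $A\cap B$ whenever this set is non-empty, and
that it converges strongly or linearly under the corresponding regularity
conditions. Later treatments for wider classes of maps are given in
\cite{BLL21,LL21}.

The purpose of this paper is to give a simpler proof of the whole theorem of
Choi, Ji and Lim. The earlier proofs known to us rest on several separately
established facts: the existence of projections, a Pythagorean inequality for
them, the existence and uniqueness of asymptotic centers, and a criterion for
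strong convergence. We observe that all four come from a single statement
about the function $\liminf_n\cos d(u_n,\cdot)$, and that this statement is
proved by adding two vectors in $\mathbb{R}^3$. We need no uniform convexity
constant, no angles and no $\Delta$-compactness, and no result from the
literature is quoted in the proof.

The use of the cosine is not new. The closest earlier work is that of Kimura
and Kohsaka \cite{KK17}, who maximize a lower limit of averaged cosines, and
that of Esp\'{\i}nola and Tingley \cite{ET26}, who prove a variance inequality
for cosine barycenters. Remarks \ref{rem:credit} and \ref{rem:compare} say
what is owed to these and other papers.

The paper is arranged as follows. In Section 2, we recall the definitions and
prove the lemma (Lemma \ref{lem:key}). In Section 3, we deduce the convergence
theorem (Theorem \ref{thm:main}) and the strong convergence under compactness
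(Corollary \ref{coro:compact}).

\section{Preliminary}

\subsection{${\rm CAT}(\kappa)$ spaces}

Let $\mathbb{S}^2$ be the unit sphere of $\mathbb{R}^3$, with the distance
$\rho(a,b)=\arccos(a\cdot b)$. A metric space $(M,d)$ is a
\textit{${\rm CAT}(1)$ space} if points at distance less than $\pi$ are joined
by geodesic segments, and every geodesic triangle of perimeter less than
$2\pi$ satisfies $d(v,w)\le\rho(\bar v,\bar w)$ for all of its points $v,w$.
Here $\bar v,\bar w$ are the corresponding points of a \textit{comparison
triangle}, that is, a triangle in $\mathbb{S}^2$ with the same side lengths
(see \cite{BH99}). For $\kappa>0$, the space $(M,d)$ is
\textit{${\rm CAT}(\kappa)$} if $(M,\sqrt\kappa\,d)$ is ${\rm CAT}(1)$, and we
write $D_\kappa=\pi/\sqrt\kappa$. A set is \textit{convex} if it contains
every geodesic segment between two of its points.

Let $M$ be a complete ${\rm CAT}(\kappa)$ space with
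${\rm diam}(M)<D_\kappa/2$. The results of Section 3 are unaffected by
rescaling the metric, so \textit{we take $\kappa=1$ in this section and in all
proofs}. We put
\[
\bilin{y}{z}=\cos d(y,z),\qquad y,z\in M .
\]
This function is $1$-Lipschitz in each variable, is bounded below by
$\cos{\rm diam}(M)>0$, and is less than $1$ unless $y=z$. Every triangle in
$M$ has perimeter less than $2\pi$. So, if $u,y,z$ are its vertices, then
\begin{equation}\label{eqn:CAT}
\bar u\cdot\bar w\le\bilin{u}{w}\qquad\text{for all } w\in[y,z].
\end{equation}

\subsection{$\Delta$-convergence in ${\rm CAT}(\kappa)$ spaces}

An \textit{asymptotic center} of a sequence $\{u_n\}$ in $M$ is a point of $M$
which minimizes $y\mapsto\limsup_n d(u_n,y)$. Equivalently, it maximizes
\begin{equation}\label{eqn:f}
f(y)=\liminf_{n\to\infty}\bilin{u_n}{y}
=\cos\Big(\limsup_{n\to\infty}d(u_n,y)\Big).
\end{equation}
A sequence \textit{$\Delta$-converges} to $x$ if each of its subsequences has
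$x$ as its only asymptotic center (see \cite{Lim76,EFL09}).

\begin{lemma}\label{lem:key}
Let $\{u_n\}$ be a sequence in $M$, let $f$ be given by \eqref{eqn:f}, and let
$K\subseteq M$ be non-empty, closed and convex. Then $f$ has a unique
maximizer $p$ on $K$, and
\begin{equation}\label{eqn:key}
f(z)\le f(p)\bilin{p}{z}\qquad\text{for all } z\in K .
\end{equation}
\end{lemma}

\begin{proof}
Put $s=\sup_K f>0$. Fix $y,z\in K$ and $t>0$, and let
$\lambda=\sqrt{1+2t\bilin{y}{z}+t^2}$. In a comparison triangle for $u_n,y,z$,
the unit vector $(\bar y+t\bar z)/\lambda$ lies on the side $[\bar y,\bar z]$,
at a distance from $\bar y$ which depends only on $t$ and $d(y,z)$. Hence it
corresponds to a point $w\in[y,z]\subseteq K$ independent of $n$, and
\eqref{eqn:CAT} reads
\[
\bilin{u_n}{y}+t\bilin{u_n}{z}\le\lambda\bilin{u_n}{w}.
\]
Since the lower limit is superadditive and $f(w)\le s$, we obtain
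\begin{equation}\label{eqn:two points}
f(y)+tf(z)\le s\sqrt{1+2t\bilin{y}{z}+t^2}.
\end{equation}

Choose $y_i\in K$ with $f(y_i)\to s$. With $t=1$, \eqref{eqn:two points} gives
$\bilin{y_i}{y_j}\to1$ as $i,j\to\infty$. Thus $\{y_i\}$ is a Cauchy sequence,
and its limit $p\in K$ satisfies $f(p)=s$ because $f$ is $1$-Lipschitz.
For $y=p$, both sides of \eqref{eqn:two points} equal $s$ at $t=0$, and
comparing their derivatives there gives \eqref{eqn:key}. Finally,
\eqref{eqn:key} shows that $f(z)<f(p)$ for $z\in K\setminus\{p\}$.
\end{proof}

For $K=M$, the lemma says that every sequence has exactly one asymptotic
center. For a constant sequence $u_n=u$, it says that $K$ has exactly one
point nearest to $u$, the \textit{projection} $P_K(u)$, and that
\begin{equation}\label{eqn:projection}
\bilin{u}{z}\le\bilin{u}{P_K(u)}\bilin{P_K(u)}{z}\le\bilin{P_K(u)}{z}
\qquad\text{for all } z\in K .
\end{equation}

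\begin{remark}\label{rem:credit}
The inequality preceding \eqref{eqn:two points} is a form of
\cite[Corollary 2.2]{KS12}, and $w$ is a $1$-convex combination in the sense
of Kimura and Sasaki (see \cite[Chapter 3]{Sasaki24}). The step with $t=1$ is
the classical midpoint argument, used for cosines in
\cite[Theorem 4.1]{KK17}. Inequality \eqref{eqn:projection} is known; it is
the case of an indicator function in \cite[Corollary 3.2]{KK17}. An inequality
like \eqref{eqn:key}, with a linear mean in place of the lower limit, is
\cite[Proposition 7.1]{ET26}. What shortens the proof below is that
Lemma \ref{lem:key} allows both the sequence and the set to vary.
\end{remark}

\section{Alternating Projections in ${\rm CAT}(\kappa)$ Spaces}

Two intersecting sets $A,B\subseteq M$ are \textit{boundedly regular} if, for
each bounded set $S$ and each $\epsilon>0$, there is $\eta>0$ such that
$d(y,A\cap B)\le\epsilon$ for all $y\in S$ with
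$\max\{d(y,A),d(y,B)\}\le\eta$. They are \textit{boundedly linearly regular}
if, for each bounded set $S$, there is a constant $k$ with
\begin{equation}\label{eqn:linear regularity}
d(y,A\cap B)\le k\max\{d(y,A),d(y,B)\}\qquad\text{for all } y\in S .
\end{equation}
Enlarging $k$ if necessary, we assume $k>1$. A sequence $\{x_n\}$
\textit{converges linearly} to $x$, with \textit{rate} $\alpha\in[0,1)$, if
$d(x_n,x)\le L\alpha^n$ for some constant $L$ and all $n\ge1$.

We now prove \cite[Theorem 3.7]{CJL16}, with an improved rate in (iii).

\begin{theorem}\label{thm:main}
Let $\kappa>0$, and let $A$ and $B$ be closed convex subsets of a complete
${\rm CAT}(\kappa)$ space $M$ with ${\rm diam}(M)<D_\kappa/2$. Suppose that
$A\cap B\ne\emptyset$. Then, for any $x_0\in M$, the sequence
\eqref{eqn:method} has the following properties.
\begin{itemize}
\item[\rm(i)] It $\Delta$-converges to a point $x\in A\cap B$.
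\item[\rm(ii)] If $A$ and $B$ are boundedly regular, it converges to $x$.
\item[\rm(iii)] If $A$ and $B$ are boundedly linearly regular, it converges
linearly to $x$ with rate $\sqrt{1-k^{-2}}$, where $k$ is as in
\eqref{eqn:linear regularity} for $S=\{x_n: n\ge1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $C=A\cap B$, $\delta_n=d(x_n,C)$ and $e_n=d(x_n,x_{n+1})$.
By \eqref{eqn:projection}, we have
$\bilin{x_n}{z}\le\bilin{x_{n+1}}{z}\cos e_n$ for $z\in C$. Hence
$\bilin{x_n}{z}$ is non-decreasing in $n$, with a limit $F(z)$, and taking the
supremum over $z\in C$ gives
\begin{equation}\label{eqn:step}
\cos\delta_n\le\cos\delta_{n+1}\cos e_n .
\end{equation}
So $\cos\delta_n$ increases to a positive limit, and therefore $\cos e_n\to1$.
For $n\ge1$, the point $x_n$ lies in one of the two sets and $x_{n+1}$ is its
projection onto the other. Thus
\begin{equation}\label{eqn:regular}
\max\{d(x_n,A),d(x_n,B)\}=e_n\longrightarrow0 .
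\end{equation}
By Lemma \ref{lem:key} for $\{x_n\}$ and $K=C$, the function $F$ has a unique
maximizer $x\in C$.

(i) Let $\{u_j\}$ be a subsequence of $\{x_n\}$, let $f$ be given by
\eqref{eqn:f}, and let $p$ be the unique maximizer of $f$ on $M$. We must show
that $p=x$. By \eqref{eqn:projection},
\[
\bilin{p}{P_A(u_j)}\le\bilin{P_A(p)}{P_A(u_j)},
\]
and $d(u_j,P_A(u_j))\to0$ by \eqref{eqn:regular}. Hence $f(p)\le f(P_A(p))$,
so that $p=P_A(p)\in A$. In the same way $p\in B$. Since $f=F$ on $C$, the
point $p$ maximizes $F$, and so $p=x$.

(ii) For $z\in C$, \eqref{eqn:key} gives
$\bilin{x_n}{z}\le F(z)\le\bilin{x}{z}$, that is, $d(x,z)\le d(x_n,z)$.
Therefore $d(x_n,x)\le2d(x_n,z)$ for all $z\in C$, and
\begin{equation}\label{eqn:error}
d(x_n,x)\le2\delta_n .
\end{equation}
If $A$ and $B$ are boundedly regular, then $\delta_n\to0$ by
\eqref{eqn:regular}, and so $x_n\to x$.

(iii) Let $n\ge1$ and $\alpha=\sqrt{1-k^{-2}}$. By
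\eqref{eqn:linear regularity} and \eqref{eqn:regular}, we have
$e_n\ge\delta_n/k$. As the sine is increasing and concave on $[0,\pi/2]$, it
follows that $\sin e_n\ge k^{-1}\sin\delta_n$. Then \eqref{eqn:step} gives
\[
\tan^2\delta_{n+1}\le\frac{\cos^2e_n}{\cos^2\delta_n}-1
=\frac{\sin^2\delta_n-\sin^2e_n}{\cos^2\delta_n}
\le\alpha^2\tan^2\delta_n .
\]
By \eqref{eqn:error}, we conclude that
$d(x_n,x)\le2\tan\delta_n\le2\alpha^{n-1}\tan\delta_1$.
\end{proof}

\begin{remark}\label{rem:compare}
The proof in \cite{CJL16} uses the projection inequality of \cite{ARLAN15},
which is derived from Ohta's inequality and the projection theorem of
\cite{EFL09}. It also takes from \cite{EFL09,HFLL12} the existence of
$\Delta$-convergent subsequences, the properties of their limits, and a
$\Delta$-convergence criterion for Fej\'er monotone sequences.

The shorter route of comparing the asymptotic centers of subsequences is
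known (see \cite[Section 6]{ALL14} and \cite[Theorem 27]{BLL21}), and we have
followed it in (i). Likewise, the reduction of (ii) and (iii) to the decay of
$\delta_n$ comes from \cite{BB96,BSS12}. Those arguments still need a
projection theorem with its inequality, a theorem on asymptotic centers, and a
further Cauchy argument for \eqref{eqn:error}. Here these three are the cases
$u_n=u$, $K=M$ and $K=A\cap B$ of Lemma \ref{lem:key}.

The rate obtained in \cite{CJL16} is $\sqrt{1-c_M/k^2}$, where $c_M\in(0,1)$
is a uniform convexity constant of $M$. The rate in (iii) corresponds to
$c_M=1$, the value for ${\rm CAT}(0)$ spaces.
\end{remark}

As in \cite[Corollary 3.9]{CJL16}, compactness can take the place of
regularity. A set is \textit{boundedly compact} if its closed bounded subsets
are compact.

\begin{corollary}\label{coro:compact}
In Theorem \ref{thm:main}, if $A$ or $B$ is boundedly compact, then
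$x_n\to x$.
\end{corollary}

\begin{proof}
Some subsequence of $\{x_n\}$ converges. Its limit is its asymptotic center,
which is $x$ by (i). Since $d(x_n,x)$ is non-increasing, $x_n\to x$.
\end{proof}

\end{document}
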